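# Exponential, Polynomial and Logarithmic Stretch for Room-to-Room Options in Deterministic Navigation Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction induces an action abstraction with one option for each ordered pair of neighboring abstract states. Bai, Srivastava, and Russell give a hierarchical Monte Carlo tree search algorithm over these options, whose guarantee is convergence to a recursively optimal policy. We ask how far such a policy can be from optimal, and how much of the loss can be removed by retraining the options without telling them the goal. We study deterministic, reversible, unit-cost navigation with a given partition into $K$ abstract states, where options are deterministic and run to termination. Loss is measured by stretch, the worst ratio of the best hierarchical path length to the shortest path length. For recursively optimal options without pseudo-rewards, the supremum of the stretch is exactly $2^K-1$. For the best goal-independent Markov options it is polynomial: at least $(2-o(1))K/\ln K$ and at most $O(K^6)$. If the options may also depend on the start state of the episode, it is $\Theta(\log K)$. The bounds do not depend on the number of ground states, and the lower bounds hold against every high-level policy.

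## 1. Introduction

Planning in a large Markov decision process (MDP) usually requires abstraction. State abstraction groups states together, and action abstraction replaces single moves by temporally extended *options* (Sutton, Precup, & Singh, 1999). Bai, Srivastava, and Russell (2017) derive the second from the first. They regard abstract states as the observations of a partially observable MDP (POMDP), and create an option $o_{x\to y}$ whenever abstract states $x$ and $y$ are neighbors. Their Theorem 2 bounds the loss due to state abstraction. Their Theorem 3 states that their algorithm, HPOMCP$_\varphi$, converges to a *recursively optimal* policy, in which every option is optimal for its own subtask. The loss due to action abstraction is not bounded.

```
column   -1  0  1  2  3  4  5  6  7  8  9
room 2    g--o--o--o--o--o--o--o--o--o--o
             |                          |
room 1    o--o--o--o--o--o--o--o--o--o--o
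             |              |
room 0    o--o--o--o--s--o--o--o--o--o--o
```
*Figure 1: A corridor domain with three rooms.*

Figure 1 shows how this loss arises. Moves are deterministic and the start $s$ is known, so the state abstraction costs nothing. From $s$, the right-hand door is the nearer way into room 1. From there, the right-hand door is again the nearer way into room 2. Each option nearly doubles the horizontal distance to the goal $g$, and no choice of options prevents it. With eight such rooms, a task that needs 109 moves can take 25,509.

The usual remedy is to change what the options optimize, for example through pseudo-rewards (Dietterich, 2000). If the options may depend on the goal, the loss disappears, but they must then be solved again for every goal. In this paper we study how far the remedy can go while the options remain independent of the goal. For deterministic, reversible, unit-cost domains with $K$ rooms, and deterministic options run to termination, we prove the following.

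| Option policies | Worst-case stretch | Theorems |
|---|---|---|
| Recursively optimal, no pseudo-reward | $2^K-1$ (supremum) | 1 |
| Best functions of the current state | between $(2-o(1))K/\ln K$ and $O(K^6)$ | 2, 3 |
| Best functions of the current and start states | $\Theta(\log K)$ | 4, 5 |

The main contribution is the second row. No goal-independent Markov subtask reward can guarantee stretch below order $K/\ln K$, even on a grid with rectangular rooms. Yet on every graph and for every partition, there are Markov options with polynomial stretch. They come from a covering lemma for vertex-colored graphs whose parameters depend on the number of colors and not on the number of vertices.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 gives the constructions, Section 5 proves the bounds, and Section 6 lists what remains open.

## 2. Background

### 2.1 Navigation Domains and State Abstraction

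**Definition 1 (Domain).** *A domain is a finite connected undirected graph on a state set $S$, together with a surjective abstraction function $\varphi:S\to X$, where $|X|=K\ge2$. An action moves the agent deterministically along an edge, with reward $-1$. A task is a pair $(s,g)$ of distinct states.*

We write $d$ for graph distance, extended to sets by taking minima. Abstract states are called *rooms*, and we identify each room with its set of states. Two different rooms are *neighbors* if an edge joins them. This defines the *room graph*. Our upper bounds allow arbitrary rooms, and our lower bounds use connected ones.

Since the start is known and moves are deterministic, every belief in the abstracted POMDP is a point mass. That POMDP therefore has the same optimal value as the ground MDP.

### 2.2 Action Abstraction

We use the options of Bai et al. (2017). For neighboring rooms $x$ and $y$, the *room option* $o_{x\to y}$ can start anywhere in $x$ and terminates on first entering $y$. It may cross other rooms on the way. In addition, a *goal option* can start anywhere in $\varphi(g)$. It follows a shortest path to $g$ and ends the episode. Section 5.4 treats the variant in which any visit to $g$ ends the episode.

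**Definition 2 (Plan and Stretch).** *A plan for $(s,g)$ is a walk $x_0=\varphi(s),x_1,\dots,x_m=\varphi(g)$ in the room graph. It is executed by running $o_{x_0\to x_1},\dots,o_{x_{m-1}\to x_m}$ and then the goal option, each to termination. Its cost is the number of moves, which is infinite if an option fails to terminate. The stretch of a family of room options is*

$$\max_{(s,g)}\ \min_{\text{plans for }(s,g)}\ \frac{\text{cost}}{d(s,g)}.$$

The minimum grants the high-level policy full knowledge of the task and lets it revisit rooms. Running options to termination is the *hierarchical control mode* of Bai et al. In their *polling control mode*, an option is chosen afresh before every move. Polling is covered only by the lower bound in Theorem 1.

A plan is *direct* if it repeats no room and each of its rooms is within distance $d(s,g)$ of $s$. Every task has a direct plan: erase the loops from the sequence of rooms along a shortest path.

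### 2.3 Option Policies

All option policies in this paper are deterministic. They may be designed with knowledge of the whole domain, but not of $g$.

**Definition 3 (Option Classes).** *A family of room options is*

- nearest-entry *if each $o_{x\to y}$ follows a shortest path to $y$;*
- Markov *if the move of each option is a function of the current state, with the same function for all tasks;*
- start-aware *if the move of each option is a function of the current state and the start state $s$ of the episode.*

Without pseudo-rewards, and with a horizon long enough not to bind, an option maximizes its own return exactly when it is nearest-entry. This holds for every discount factor in $(0,1]$. Nearest-entry options are thus the recursively optimal options of Bai et al. in our domains.

The Markov class contains the deterministic stationary solutions for all pseudo-rewards and shaping rewards that depend only on the option and the current transition. Start-aware options are admissible in the framework of Bai et al., whose option policies are defined on histories from a known initial state.

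## 3. Related Work

Dietterich (2000) distinguished recursive from hierarchical optimality. He illustrated the gap by a room with two exits and introduced pseudo-rewards to reduce it. Johari and Tsitsiklis (2004) obtained a factor of three for nearest-exit routing between two network providers, which is the analogue of our case $K=2$. The doubling recurrence behind the upper bound of Theorem 1 is standard, and appears in the analysis of nearest-neighbor policies by Zahavy, Hasidim, Kaplan, and Mansour (2020). Theorem 1 shows that it is tight in a rooms domain even under the best high-level policy.

Hauskrecht et al. (1998) and Parr (1998) obtain near-optimal hierarchical policies by storing many local policies for each region. Abel et al. (2020) give conditions on an option set under which value is preserved. Jothimurugan, Bastani, and Alur (2021) prove near-optimality under assumptions that include a bottleneck condition. Liu and Jing (2026) study the loss from running subtasks to termination. In our setting the partition is arbitrary and given, there is one option per ordered pair of neighbors, and that option must serve all goals. We know of no earlier bounds in terms of $K$ for the best options in this setting.

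Vertex-label spanners (Chechik, 2012) are sparse subgraphs that approximately preserve the distance from each vertex to each color. They place no restriction on how a route is selected, whereas our high-level policy can only name the next room.

Our constructions borrow three ideas. The covering lemma adapts region growing (Awerbuch, 1985) and clustering by shifted distances (Miller, Peng, & Xu, 2013). The start-aware options use random priorities and a count of record minima, as in Cohen (1997).

## 4. The Main Approach

### 4.1 Corridor Domains

Let $m=K-1$ and choose integers $0<D_0<D_1<\dots<D_m$. The *corridor domain* has states $(i,p)$ for $0\le i\le m$ and $-1\le p\le D_m$. Room $i$ is row $i$, and consecutive states of a row are adjacent. Rows $i-1$ and $i$ are joined by two edges: a *near door* in column $0$ and a *far door* in column $D_i$.

The *main task* has $s=(0,D_0)$ and $g=(m,-1)$, so $d(s,g)=D_0+K$. A room option that terminates does so by crossing one of the two doors between its rooms.

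### 4.2 Markov Options from Backbones

A Markov option cannot remember where the agent started, so it cannot tell whether it is drifting away from the goal. We therefore draw the agent toward a fixed connected set, called a *backbone*, which meets every room the agent may need. The difficulty is to have each backbone meet all rooms in its region of attraction while keeping different backbones apart.

Fix an integer scale $r\ge1$. For a connected set $N\subseteq S$ and a family $\mathcal N$ of such sets, define

$$k(N)=|\varphi(N)|,\qquad F_N(v)=3r\,k(N)-d(v,N),\qquad \Phi(v)=\max_{N\in\mathcal N}F_N(v).$$

For the empty family, $\Phi=-\infty$. Otherwise $\Phi$, like each $F_N$, changes by at most one along an edge.

**Algorithm 1: Growing backbones at scale $r$.** Begin with $\mathcal N=\varnothing$. Repeatedly perform the first applicable step, and stop when neither applies.

1. *Seed.* If some state $v$ has $\Phi(v)<0$, add $\{v\}$ to $\mathcal N$.
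2. *Grow.* Suppose some $N\in\mathcal N$ and some $v$ satisfy $F_N(v)\ge\Phi(v)-r$ and $\varphi(v)\notin\varphi(N)$. For this $N$, take such a $v$ nearest to $N$, and a shortest path $P$ from $v$ to $N$. Delete every member $N'$ with $k(N')\le k(N)$, including $N$ itself. Then add $N\cup P$.

Lemma 1 will show that the algorithm stops. Run it at each scale $r_j=(24K^3)^j$, for $j\ge0$, to obtain a family $\mathcal N_j$ with potential $\Phi_j$. Order each family arbitrarily. Let $N_j(v)$ be the first member of $\mathcal N_j$ that maximizes $F_N(v)$.

The *backbone options* act as follows. Suppose an option with target room $y$ is at $v\notin y$. Let $j$ be the least index for which $N=N_j(v)$ meets $y$. We call $j$ the *level* of the move.

- If $v\notin N$, make an *approach move* to a neighbor closer to $N$.
- If $v\in N$, make an *internal move* along a shortest path to $N\cap y$ in the subgraph induced by $N$.

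Ties are broken by a fixed rule. The move depends only on $v$ and $y$, so these options are Markov.

### 4.3 Start-Aware Options from Random Priorities

Fix $s$ and let $x_0=\varphi(s)$. For each room $z\ne x_0$, choose a shortest path $P_z$ from $s$ to $z$, of length $\ell_z\ge1$. The *class* of $z$ is $\lfloor\log_2\ell_z\rfloor$. Order these rooms by increasing class, and within a class by independent uniform random keys.

For each room $y\ne x_0$, define:

- its *owner*, the first $z$ in this order for which $P_z$ meets $y$;
- its *waypoint* $w_y$, the first state of the owner's path that lies in $y$;
- its *parent*, the room of the state just before $w_y$ on that path.

Set $w_{x_0}=s$. An option with target $y$ follows a shortest path toward $w_y$, and terminates as usual on first entering $y$. We call these the *waypoint options*. The keys are fixed once, so the options are deterministic.

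## 5. Theoretical Results

### 5.1 Results for Recursively Optimal Options

**Theorem 1.** *In every domain with $K$ rooms, nearest-entry options have stretch at most $2^K-1$. For every $K\ge2$ and $\varepsilon>0$, there is a corridor domain in which they need at least $(2^K-1-\varepsilon)\,d(s,g)$ moves for the main task. This holds under every high-level policy, in both hierarchical and polling control modes.*

*Proof.* Let $L=d(s,g)$ and execute a direct plan. It runs at most $K$ options, including the goal option. Let $c_i$ be the total cost of the first $i$ of them, with $c_0=0$. Each target is within $L$ of $s$, and hence within $c_{i-1}+L$ of the state where option $i$ starts. Thus $c_i\le2c_{i-1}+L$, and the total cost is at most $(2^K-1)L$.

For the lower bound, take $D_0\ge2$ and $D_{i+1}=2D_i-1$. Let

$$Z=\{(i,p):0\le i<m,\ D_i\le p\le D_{i+1}\}.$$

At $(i,p)\in Z$ we have $D_{i+1}-p<p$ and $p-D_i<p$. So the unique shortest path to either neighboring room runs along row $i$ to the corresponding far door. Every move of every available option therefore stays in $Z$ or reaches $(m,D_m)$.

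Since $s\in Z$, the agent visits $(m,D_m)$ before it visits $g$. It makes at least

$$(D_m-D_0+m)+(D_m+1)$$

moves. Now $D_m=2^m(D_0-1)+1$ and $d(s,g)=D_0+K$. The ratio tends to $2^{m+1}-1=2^K-1$ as $D_0\to\infty$. □

The numbers in Section 1 are the case $K=8$, $D_0=101$. A fixed bonus for reaching $g$ does not affect the example when $D_0$ is large. From $Z$, an upward option terminates before it can reach $g$, and for a downward option $g$ is at least $D_0$ moves farther away than its own target.

### 5.2 Results for Markov Options

An option could escape the far doors by walking back to column $0$. The next proof shows that doing so ruins some short task.

**Theorem 2.** *For every $K\ge5$, there is a corridor domain with $K$ rooms in which every Markov family has stretch at least $2\lfloor (K-1)/\ln K\rfloor-2$.*

*Proof.* Let $C=\lfloor m/\ln K\rfloor-1$, so $1\le C\le K-2$. Let $D_0$ be a large multiple of $C^m$, and set $D_{i+1}=(1+1/C)D_i$. Then

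$$D_m\ge e^{m/(C+1)}D_0\ge KD_0.$$

Suppose a Markov family has stretch less than $2C$, and take a cheapest plan for the main task. If none of its room options ends in column $0$, the last one ends at $(m,D_m)$. The cost is then at least $2D_m-D_0\ge(2K-1)D_0$, which exceeds $2C(D_0+K)$ for large $D_0$.

So some room option ends in column $0$. Let the first be $o_{i\to i'}$, started at $v$. The state $v$ is either $s$ or an endpoint of a far door, so it is $(i,D_i)$ or $(i,D_{i+1})$. Let $w$ be the endpoint in room $i'$ of the far door between rooms $i$ and $i'$. We show that the task $(v,w)$ has ratio at least $2C$.

*Case 1: $v$ and $w$ are in the same column.* Then $d(v,w)=1$. A plan of finite cost for $(v,w)$ begins either with $o_{i\to i'}$, which ends in column $0$, or with the option to the other neighbor of room $i$. The latter ends in column $0$ or at the other far door of room $i$. In each case the column changes by at least $D_0/C$, which is at least $2C$ for large $D_0$.

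*Case 2: $v$ and $w$ are in different columns.* These columns are $D_i$ and $D_{i+1}$ in some order, and $d(v,w)=D_i/C+1$. Every plan for $(v,w)$ calls $o_{i\to i'}$. The first such call is made either at the start, or just after an option from the other neighbor of room $i$. It is therefore made at $v$ or in column $0$. If it is made at $v$, it ends in column $0$.

So the agent visits column $0$ on its way from $v$ to $w$. The cost is at least

$$D_i+D_{i+1}=(2C+1)\frac{D_i}{C}\ge2C\Big(\frac{D_i}{C}+1\Big),$$

where we used $D_i/C\ge2C$. Both cases contradict the assumed stretch. □

The proof uses only that an option's endpoint is determined by the state where it is called. It therefore also covers deterministic options that remember everything since their own invocation.

The upper bound rests on the following covering lemma.

**Lemma 1.** *For every domain and every integer $r\ge1$, Algorithm 1 stops. Its output is a family of connected sets with these properties:*

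- **(B1)** *$|N|\le\frac32K^2r$ for every member $N$.*
- **(B2)** *$\Phi(v)\ge0$ for every state $v$.*
- **(B3)** *If $d(v,N)\le r/2$, then $N$ is the unique member maximizing $F_N(v)$.*
- **(B4)** *If $F_N(v)\ge\Phi(v)-r$, then $N$ meets the room $\varphi(v)$.*

*Proof.* Members are connected by construction. We first show that distinct members always satisfy

$$d(N,N')>3r\,|k(N)-k(N')|+r. \tag{1}$$

In a seed step, $\Phi(v)<0$ gives $d(v,N')>3r\,k(N')$ for every member $N'$. This implies (1) for the pair $\{v\},N'$.

Consider a grow step, and write $k=k(N)$. Since $P$ is a shortest path to $N$, every $u\in P$ satisfies

$$F_N(u)=F_N(v)+d(u,v)\ge\Phi(v)+d(u,v)-r\ge\Phi(u)-r. \tag{2}$$

By the choice of $v$, every other state of $P$ lies in a room that $N$ already meets. Hence $k(N\cup P)=k+1$.

Let $N'$ be a surviving member, with $k'=k(N')\ge k+1$. For $u\in N$, inequality (1) gives $d(u,N')>3r(k'-k)+r$. For $u\in P$, inequality (2) gives

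$$3rk\ge F_N(u)\ge F_{N'}(u)-r=3rk'-d(u,N')-r,$$

and so

$$d(u,N')\ge3r(k'-k)-r>3r(k'-k-1)+r.$$

Thus (1) holds for the pair $N\cup P,N'$.

Let $n_k$ count the members that meet exactly $k$ rooms. By (1) the members are disjoint, so $n_k\le|S|$. A seed step increases $n_1$ and changes nothing else. A grow step increases $n_{k+1}$ and leaves all higher counts unchanged. The vector $(n_K,\dots,n_1)$ therefore increases lexicographically at every step, and the algorithm stops. Properties (B2) and (B4) are its stopping conditions.

A grow step occurs only when $\Phi\ge0$ everywhere. It adds $d(v,N)=3rk-F_N(v)\le3rk+r$ states to $N$. Hence

$$|N|\le1+\sum_{k=1}^{K-1}(3rk+r)\le\tfrac32K^2r,$$

which is (B1).

Finally, suppose $d(v,N)\le r/2$ and $N'\ne N$. By (1) and the triangle inequality,

$$F_{N'}(v)\le3r\,k(N')-d(N,N')+d(v,N)<3r\,k(N)-r+d(v,N)\le F_N(v).$$

This is (B3). □

**Lemma 2.** *The backbone options are well defined and always terminate. A single call makes at most $3K^2r_j$ moves of level $j$. Each approach move of level $j$ increases $\Phi_j$ by one.*

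*Proof.* For $N=N_j(v)$ and any state $u$, we have $F_N(u)\ge\Phi_j(u)-2d(u,v)$. Once $r_j$ is at least twice the diameter of the graph, (B4) shows that $N$ meets every room. So every move has a finite level.

Consider a move of level $j$ from $v$ to $v'$, with $N=N_j(v)$. An approach move increases $F_N$ by one and every other $F_{N'}$ by at most one. So $\Phi_j$ increases by one, $N$ remains a maximizer, and no new maximizer appears. Hence $N_j(v')=N$. After an internal move, $v'\in N$, and $N_j(v')=N$ by (B3).

It follows that the level never increases during a call. The moves of level $j$ are consecutive and use a single backbone. By (B2), at most $3Kr_j$ of them are approach moves. By (B1), at most $\frac32K^2r_j$ are internal moves. Since $K\ge2$, the total is at most $3K^2r_j$. □

**Theorem 3.** *In every domain with $K$ rooms, the backbone options form a Markov family with stretch at most $1153K^6$. Every direct plan achieves this bound.*

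*Proof.* Fix a task with $L=d(s,g)$, and execute a direct plan. Let $j$ be the least index with $r_j\ge4L$. Then $j\ge1$ and $r_j<96K^3L$.

The plan calls fewer than $K$ room options. By Lemma 2, the total number of moves of level below $j$ is at most

$$K\sum_{i<j}3K^2r_i\le6K^3r_{j-1}=r_j/4. \tag{3}$$

We claim that no move has level above $j$. Suppose this is true of all moves so far, and let $v$ be the current state. It suffices to show that $N_j(v)$ meets every room of the plan.

*Case 1: no internal move of level $j$ has been made.* Suppose there have been $a$ approach moves of level $j$ and $b$ moves of lower level. By Lemma 2,

$$\Phi_j(v)\ge\Phi_j(s)+a-b,\qquad d(s,v)\le a+b.$$

For $N=N_j(v)$, it follows that

$$F_N(s)\ge\Phi_j(v)-(a+b)\ge\Phi_j(s)-2b.$$

Every room of the plan contains a state $u$ with $d(s,u)\le L$. For such a state, (3) and $L\le r_j/4$ give

$$F_N(u)\ge F_N(s)-L\ge\Phi_j(u)-2b-2L\ge\Phi_j(u)-r_j.$$

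By (B4), $N$ meets that room.

*Case 2: an internal move of level $j$ has been made.* Let $N^*$ be the backbone used by the first such move. Case 1 applied just before that move, so $N^*$ meets every room of the plan.

While the agent is within $r_j/2$ of $N^*$, property (B3) makes $N^*$ its backbone at level $j$. A move of level $j$ then does not increase its distance from $N^*$. A move of lower level increases that distance by at most one. By (3), the agent therefore stays within $r_j/4$ of $N^*$, and $N_j(v)=N^*$. This proves the claim.

By Lemma 2, the room options make at most

$$K\sum_{i\le j}3K^2r_i\le6K^3r_j<576K^6L$$

moves. The goal option could retrace these moves and then follow a shortest path from $s$, so it makes at most $576K^6L+L$ moves. The total is at most $1153K^6L$. □

### 5.3 Results for Start-Aware Options

**Theorem 4.** *Every domain with $K$ rooms has a start-aware family with stretch at most $24\log_2K+1$.*

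*Proof.* Fix $s$ and use the notation of Section 4.3. Let $x\ne x_0$ be the parent of a room $y$. The path of $y$'s owner meets $x$, so the owner of $x$ is no later in the order than the owner of $y$. If the two owners coincide, then $w_x$ strictly precedes $w_y$ on their path. The parent pointers therefore form a spanning tree of the room graph, rooted at $x_0$.

Let $\tau=3\log_2K$. We first show that the keys can be chosen so that, on every tree path from the root, the rooms have at most $\tau$ distinct owners from each class.

Fix a room $z\ne x_0$ and a class $c$, and condition on all keys outside class $c$. Follow parent pointers from $z$. On reaching a room $y\ne x_0$, reveal, in a fixed order, the unrevealed keys of all class-$c$ rooms whose paths meet $y$. This determines the owner and the parent of $y$. Which key is revealed next depends only on keys already known. So the revealed keys are an initial segment of a sequence of $K-1$ independent uniform variables.

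Suppose that $z'$, of class $c$, owns a room $y$ on this trace. Let $z''$ be a room whose key was revealed before that of $z'$. Then $P_{z''}$ meets a room $y''$ that the trace reached no later than $y$. The owner of $y''$ is no later than $z''$ in the order, and owners only move earlier along the trace. Hence $z'$ precedes $z''$. The key of $z'$ is therefore a record minimum of the sequence.

Let $R$ count the record minima among $K-1$ independent uniform variables. The record indicators are independent with means $1/i$, so

$$\mathbb E\,2^R=\prod_{i=1}^{K-1}\Big(1+\frac1i\Big)=K,\qquad \Pr(R>\tau)\le K2^{-\tau}=K^{-2}.$$

There are at most $(K-1)^2$ pairs of a room $z$ and a nonempty class $c$. By a union bound, suitable keys exist. We fix them, noting that they do not depend on $g$.

Now let $L=d(s,g)$. If $\varphi(g)=x_0$, the goal option alone costs $L$. Otherwise use the tree path $x_0,\dots,x_m=\varphi(g)$ as the plan. Write $w_i=w_{x_i}$ and $w_{m+1}=g$. Let $s_i$ be the state where option $i$ ends, with $s_0=s$ and $s_{m+1}=g$. Option $i$ costs

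$$d(s_{i-1},w_i)-d(s_i,w_i)\le d(w_{i-1},w_i)+d(s_{i-1},w_{i-1})-d(s_i,w_i).$$

The last two terms telescope to zero, so the plan costs at most $\sum_{i=1}^{m+1}d(w_{i-1},w_i)$.

Let $z_1,\dots,z_t$ be the distinct owners along the plan, in order. Walk out and back along $P_{z_1}$, then along $P_{z_2}$, and so on, and finally go from $s$ to $g$. This walk visits $w_0,\dots,w_{m+1}$ in order. So the cost is at most $2\sum_i\ell_{z_i}+L$.

No $z_i$ is later than $\varphi(g)$ in the order, so each has class at most $\lfloor\log_2L\rfloor$. Hence

$$\sum_i\ell_{z_i}\le\tau\sum_{c=0}^{\lfloor\log_2L\rfloor}2^{c+1}\le4\tau L,$$

and the cost is at most $(8\tau+1)L$. □

**Theorem 5.** *For every $K\ge3$, there is a domain with $K$ connected rooms in which every start-aware family has stretch at least $h/8$, where $h=\lfloor\log_2(K+1)\rfloor-1$.*

*Proof.* Take one room for each binary string of length at most $h$. The *root room* is the empty string, and it contains $s$. Let $D\ge7h$. For each $z\in\{0,1\}^h$, attach a *spoke* to $s$. The spoke is a path of $D$ states in the root room, followed by $h$ states whose rooms are the successive nonempty prefixes of $z$.

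Make each room connected by joining its states with paths of length greater than $hD$, all of whose states lie in that room. To reach exactly $K$ rooms, attach the remaining ones at the end of another path of such length inside the root room. A plan that crosses any of these paths costs more than $hD\ge(h/8)(D+h)$, so we consider only runs that cross none. Apart from the extra rooms, the room graph is a binary tree.

With $s$ fixed, the options are Markov. If a terminating call visits $s$, the spoke on which it ends depends only on the option. Call that spoke the option's *mark*. An option into the root room terminates before it can reach $s$. At most three options lead into any other room $y$ of the tree, and their marks have $y$ as a prefix.

We choose $z\in\{0,1\}^h$ in blocks of four bits. The first block, and a final incomplete block if there is one, are arbitrary. After block $b$, the options into the four newest prefixes have at most twelve marks. Choose block $b+1$, among sixteen possibilities, so that the resulting string is a prefix of none of these marks. Consequently, for every nonempty prefix $y$ of $z$, the mark of any option into $y$ shares at most

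$$4\lceil|y|/4\rceil+3\le|y|+6 \tag{4}$$

initial bits with $z$.

Let $g$ be the last state of spoke $z$, so $d(s,g)=D+h$. Between option calls, let $\alpha$ be the number of initial bits that the agent's spoke shares with $z$. Initially $\alpha=0$. A call that avoids $s$ leaves $\alpha$ unchanged.

Consider a call of $o_{x\to y}$ that visits $s$. The room $x$ is the root room or a prefix of the old spoke, and every proper prefix of $y$ is a prefix of $x$. There are two possibilities.

- If $y$ is not a prefix of $z$, the common prefix of the new spoke and $z$ is a proper prefix of $y$. So $\alpha$ does not increase.
- If $y$ is a prefix of $z$, then $|y|\le\alpha+1$. By (4), $\alpha$ increases by at most seven.

The goal option is available only when $\alpha=h$. So at least $h/7$ calls visit $s$, and each makes at least $D$ moves. The stretch is at least $hD/(7(D+h))\ge h/8$. □

### 5.4 Absorbing Goals

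Suppose the episode ends on any visit to $g$, even during a room option. All upper bounds remain valid, as does the lower bound of Theorem 1.

Theorems 2 and 5 also persist for Markov and start-aware families, after a small change to their domains. To each goal used in the proofs, attach many new leaves in the same room. No room option terminates at such a leaf, so the number of possible calls, counted as pairs of an option and a starting state, does not grow. A deterministic Markov call that enters a leaf cycles there forever, so it visits at most one leaf. With enough leaves, some leaf is visited by no room option. Take that leaf as the goal. This adds one to the shortest distance, which is absorbed by increasing $D_0$ or $D$.

## 6. Conclusion

In deterministic, reversible, unit-cost domains, recursive optimality over room-to-room options guarantees a factor of $2^K-1$ and no better, even though the state abstraction loses nothing. Retraining the same options as goal-independent Markov policies brings the worst case down to a polynomial, but not below order $K/\ln K$. Letting them depend on the start state brings it to $\Theta(\log K)$.

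We have not determined the exponent for Markov options, which lies between one and six. We have also not shown that Algorithm 1 runs in polynomial time, so Theorem 3 is an existence result. Theorems 2 and 5 do not cover randomized options, polling control, or options that use the entire history of the episode. Extending the upper bounds to stochastic moves, where options must act on beliefs, is a natural next step.

## References

Abel, D., Umbanhowar, N., Khetarpal, K., Arumugam, D., Precup, D., & Littman, M. (2020). Value preserving state-action abstractions. In *AISTATS*.

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM*, *32*(4).

Bai, A., Srivastava, S., & Russell, S. (2017). Markovian state and action abstractions for Markov decision processes via hierarchical Monte Carlo tree search. Manuscript. Conference version in *IJCAI*, 2016.

Chechik, S. (2012). Improved distance oracles and spanners for vertex-labeled graphs. In *ESA*. arXiv:1109.3114.

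Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, *55*(3).

Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *Journal of Artificial Intelligence Research*, *13*.

Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., & Boutilier, C. (1998). Hierarchical solution of Markov decision processes using macro-actions. In *UAI*.

Johari, R., & Tsitsiklis, J. N. (2004). Routing and peering in a competitive Internet. In *IEEE Conference on Decision and Control*.

Jothimurugan, K., Bastani, O., & Alur, R. (2021). Abstract value iteration for hierarchical reinforcement learning. In *AISTATS*. arXiv:2010.15638.

Liu, B., & Jing, Y. (2026). On semi-Markov suboptimality in hierarchical reinforcement learning. arXiv:2610.05338.

Miller, G. L., Peng, R., & Xu, S. C. (2013). Parallel graph decompositions using random shifts. In *SPAA*.

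Parr, R. (1998). Flexible decomposition algorithms for weakly coupled Markov decision problems. In *UAI*.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, *112*.

Zahavy, T., Hasidim, A., Kaplan, H., & Mansour, Y. (2020). Planning in hierarchical reinforcement learning: Guarantees for using local policies. In *ALT*. arXiv:1902.10140.
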